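# Waiting Time, Intake Rate and Collision Avoidance by Entry Timing in a One-Way Store

Claude

*Autonomous unpublished manuscript*

**Abstract:** A store whose only control is the timing of entrances can still use shopping lists to decide whom to admit when. We determine what this is worth in a square one-way store of side $R$, measured in social distances, whose entrance and exit occupy opposite walls. Each customer walks at unit speed, without stopping, through one random item in each of a fixed number $k\ge1$ of departments. Nobody may be kept outside longer than $W$, where $R\le W\le R^{2k+1}$. With high probability, over polynomially long opening hours, the largest intake rate at which nobody infringes the social distance is
$$\min\{(W/R)^{1/(2k-1)},\;W^{1/(2k+1)}\},$$
up to a factor $R^{o(1)}$. At higher rates, the same quantity is the largest factor by which timing can reduce the number of encounters. The schedule that achieves this is online. The matching bound holds even for a manager who knows every list in advance.

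## 1. Introduction

Under social distancing, a store pays for each additional customer in the time that the others spend getting out of her way. Zhong and Sankoff [1] model this cost by letting encounters among $n$ shoppers occur at a rate proportional to $\binom n2$, with a coefficient $1/c$. They find that an equilibrium exists precisely when the intake rate is at most $(c+1)^2/(4cA_1)$, where $A_1$ is the shopping time in an empty store. At this limit, shopping takes almost $2A_1$. Their simulated customers walk between random shopping points, and the manager chooses only the interval between entrances.

In that analysis the coefficient is fixed by the store and the distancing rule. However, whether two customers meet depends on their routes and on the difference between their entry times. A manager who sees the lists can therefore alter the coefficient without steering anybody, by changing the times and order of admission. We ask how far this can go, given a limit $W$ on the wait outside.

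We answer the question, up to a factor $R^{o(1)}$, for the one-way store of Section 2, with $k$ items per customer and side $R$. To divide the number of encounters by $G$, where $1\le G\le R$, the necessary and sufficient wait is
$$W\approx G^{2k+1}\max\{R/G^2,\,1\}.$$
Encounters disappear altogether at intake rates below about $G$. No avoidance rule is then triggered, and every customer finishes in exactly her empty-store time. On the other hand, waits no longer than a visit leave the $\binom n2$ law intact up to logarithmic factors.

Section 3 constructs a schedule in which the digits of a customer's entry time encode her route. Sections 4 and 5 prove that nothing does substantially better. Their starting point is that consecutive legs of a route intersect in space and time. A system of legs with few collisions therefore has few intersections, and so cannot carry many different routes.

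Scheduling fixed paths by start times alone has been studied for robots (Akella and Hutchinson [2], Atzmon et al [3]). In networks it is called direct routing, and Busch et al [4] give a greedy algorithm, worst-case lower bounds, and near-optimal schedules for several particular networks. In our model the greedy argument guarantees only a constant intake rate. The bounds of Leighton, Maggs and Rao [5] allow waiting en route, and those of Demaine et al [6] allow steering. Kuperberg [7] and Benjamini, Shamov and Weiss [8] construct non-colliding straight world lines, but they are free to choose the lines. We know of no earlier determination of the trade-off between waiting and intake for random polygonal routes.

Several of our tools are borrowed. The slots of Section 3 have the shape of the wave packets for the cone used by Wolff [9]. Comparing incidence counts at two scales by Fourier analysis is the high-low method (Guth, Solomon and Wang [10], Cohen, Pohoata and Zakharov [11]), and our oscillatory estimate is a form of velocity averaging (Golse et al [12]). The comparison with a Markov chain in Theorem 5 follows entropy proofs of path-counting inequalities (e.g., Kopparty and Rossman [13]). Section 5 adapts the algorithm of Kleitman and Winston [14].

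## 2. The model and its two regimes

### 2.1. The model

The social distance and the walking speed are both 1. The store is $[0,R]^2$. Fix $k\ge1$, put $V=2k+1$, and cut the store into $V$ equal vertical bands. These are alternately aisles and departments, beginning and ending with an aisle.

A customer has an entry point on the left wall, one item in each of the $k$ departments, and an exit point on the right wall. These points are uniform and independent, and different customers are independent. She visits her points from left to right along straight segments, without stopping.

Customer $i=1,\dots,N$ arrives at time $i/f$. A *schedule* admits her at some time in $[i/f,\,i/f+W]$. Two customers *meet* if at some moment both are in the store and their distance is less than 1. Meetings are counted along these undisturbed routes.

Let $X$ be the least number of pairs that meet, over all schedules. The schedule may depend on all $N$ routes.

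### 2.2. The trade-off

For $R\le W\le R^{2k+1}$, put
$$G=\min\{(W/R)^{1/(2k-1)},\;W^{1/(2k+1)}\}. \tag{1}$$
Thus $1\le G\le R$.

**Theorem 1.** *Fix $k\ge1$ and $K\ge1$. There is a constant $C$ such that, for all large $R$, all $R\le W\le R^{2k+1}$, all $f>0$ and all $N\le R^K$, each of the following holds with probability at least $1-1/R$. Here $\Gamma=\exp(C\sqrt{\log R})$.*

*(i) $X\le\Gamma Nf/G$, and $X=0$ if $f\le G/\Gamma$. These bounds are achieved by randomized schedules that fix each entry time when the customer arrives.*

*(ii) If $f\ge G\log^C R$ and $N\ge fW$, then $X\ge Nf/(G\log^C R)$.*

In particular, take $W=R^w$ and $N=\lfloor R^{2k+3}\rfloor$. The threshold intake rate for a schedule without meetings is $R^{\gamma+o(1)}$, where
$$\gamma=\frac{w-1}{2k-1}\quad\text{for }1\le w\le k+\tfrac12,\qquad\quad \gamma=\frac{w}{2k+1}\quad\text{for }k+\tfrac12\le w\le2k+1.$$
The regime changes at intake rate $\sqrt R$. The range ends at rate $R$, the order of magnitude that the entrance itself can carry.

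At $W=R$, above the threshold, the theorem gives $fR^{o(1)}$ meetings per customer. This is the $\binom n2$ law, with about $fR$ customers in the store and each pair meeting with probability about $1/R$. Since $X$ decreases with $W$, the lower bound also holds for shorter waits.

### 2.3. Routes and rays

From now on $c$ and $C$ denote positive constants depending only on $k$ and $K$. Divide all lengths and times by $R$, and write
$$\delta=1/R,\qquad \Omega=W/R,\qquad \Lambda=\log R.$$
The abscissae of the departments form intervals $I_1,\dots,I_k$, and those of the aisles form intervals $J_0,\dots,J_k$.

A *timed route* is a route together with an entry time. Let $x_j\in I_j$ be the abscissa of item $j$, with $x_0=0$ and $x_{k+1}=1$. On leg $j$, that is, for $x_j\le x\le x_{j+1}$, the customer reaches abscissa $x$ at ordinate and time
$$Y(x)=y_j+xv_j,\qquad T(x)=t_j+x\lambda(v_j),\qquad\text{where }\lambda(v)=\sqrt{1+v^2}. \tag{2}$$
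Here $|v_j|\le V$, and on this range $|\dot\lambda|\le1$ and $c\le\ddot\lambda\le1$. The entry time is $t_0$.

We call $\ell_j=(y_j,v_j)$ the *line* of leg $j$, and $z_j=(\ell_j,t_j)$ its *ray*. Formula (2) extends a ray to all $x$. Primes refer to a second customer. Two timed routes, or two rays, are *$\varepsilon$-close* if $|Y-Y'|\le\varepsilon$ and $|T-T'|\le\varepsilon$ at some common $x\in[0,1]$.

**Theorem 2.** *(a) Customers who meet are $(V+1)\delta$-close. Customers who are $\delta/3$-close meet.*

*(b) For any two routes, the differences of entry times that make them $\varepsilon$-close form a set of measure at most $4V\varepsilon$.*

**Proof.** (a) At a meeting, the abscissae and the ordinates differ by less than $\delta$. The first claim follows because $Y'$ is $V$-Lipschitz and $T'$ is $(V+1)$-Lipschitz.

Conversely, suppose the customers are $\delta/3$-close at $x$. Crossing the store takes at least one unit of time, so both are inside at some moment between $T(x)$ and $T'(x)$. Their distance is then at most $2\delta/3$.

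(b) Cut $[0,1]$ into at most $V$ intervals on which both routes are linear. In each of them, the set where $|Y-Y'|\le\varepsilon$ is an interval. On this interval $T-T'$ varies by at most $2\varepsilon$, because $\lambda$ is 1-Lipschitz. It therefore accounts for a set of differences of measure at most $4\varepsilon$. □

## 3. Design of the entry schedule

### 3.1. Overview

We arrange for the entry time to determine the $k$ item abscissae and the $k+1$ slopes, each to precision about $1/G$. This takes about $G^{2k+1}$ time slots.

Customers whose directions differ by an angle $\beta$ drift apart only at speed of order $\beta^2$ along their common direction. Slots that are tilted to be perpendicular to this direction can therefore be as short as about $\max\{G^{-2},\delta\}$. The two terms give the two regimes of (1).

### 3.2. The slots

Put
$$\varepsilon=\delta\Lambda^2,\qquad d=\lceil\sqrt\Lambda\,\rceil,\qquad \Gamma_0=e^{C_0\sqrt\Lambda},\qquad Q=\lfloor(G/\Gamma_0)^{1/d}\rfloor,$$
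where $C_0$ is a large constant. We describe a randomized rule that assigns to each route an entry time in $[0,\Omega/4]$. If $Q<2$, the entry time is simply uniform.

Suppose that $Q\ge2$, and put
$$\beta=Q^{-d},\qquad s=\tfrac18\,4^{-(k+1)d}\,\Omega\,\beta^{2k+1}.$$
Then $\Gamma_0/G\le\beta\le2^d\Gamma_0/G$ and $Q\le e^{\sqrt\Lambda}$. By (1), $\Omega\beta^{2k+1}\ge\Gamma_0\max\{\beta^2,\delta\}$. For large $C_0$ it follows that
$$s\ge3\varepsilon+4V^2Q^2\beta^2,\qquad \beta\ge\varepsilon,\qquad \Omega\ge\Gamma_0. \tag{3}$$

For $0\le i\le d$, partition $[-V,V]$ into $Q^i$ equal intervals, said to be of level $i$. Given a slope $v$ and $1\le i\le d$, let $v^{(i)}$ be the midpoint of the interval of level $i-1$ that contains $v$. Let $q_i(v)\in\{0,\dots,Q-1\}$ be the index, within that interval, of the interval of level $i$ containing $v$. Define
$$s_{ij}=s\,(4Q)^{(k+1)(d-i)+k-j},\qquad 1\le i\le d,\quad 0\le j\le k.$$
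In lexicographic order, each of these lengths is $4Q$ times the next, and the last is $s$.

A ray $(y,v,t)$ is *admissible for leg $j$* if, for every $i$,
$$t-\dot\lambda(v^{(i)})\,y\;\in\;\big[\,2q_i(v)s_{ij},\;(2q_i(v)+1)s_{ij}\,\big]+2Qs_{ij}\mathbb Z. \tag{4}$$

**Theorem 3.** *If two rays admissible for leg $j$ are $\varepsilon$-close, their slopes lie in the same interval of level $d$.*

**Proof.** Otherwise, let $i$ be the first index with $q_i(v)\ne q_i(v')$, and put $u=v^{(i)}=v'^{(i)}$. By (4), the quantity $(t-t')-\dot\lambda(u)(y-y')$ has modulus at least $s_{ij}$.

At an abscissa $x$ where the rays are close, this quantity equals
$$(T-T')-\dot\lambda(u)(Y-Y')-x\,[\lambda(v)-\lambda(v')-\dot\lambda(u)(v-v')].$$
Its modulus is therefore at most $2\varepsilon+4V^2Q^{2-2i}$. But $k\ge1$ and (3) give $s_{ij}\ge sQ^{2(d-i)}\ge3\varepsilon+4V^2Q^{2-2i}$, a contradiction. □

### 3.3. The rule

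Cut each department into $Q^d$ equal vertical strips. The strips containing a customer's items place her in one of $\beta^{-k}$ *batches*. Give each batch a time interval of length $P=s(4Q)^{(k+1)d}$, with gaps of length $4V$ between these intervals. By (3), $P\ge4V$, so the total length is at most $2P\beta^{-k}=\Omega/4$.

For a fixed route, each $t_j$ differs from the entry time by a constant. Condition (4) for the pair $(i,j)$ thus confines the entry time to slots of length $s_{ij}$, repeating with period $2Qs_{ij}$. Every interval of length $4Qs_{ij}$ contains a complete slot.

Start with the interval of the customer's batch. For each $(i,j)$ in lexicographic order, replace the current interval by its first complete slot. This ends with an interval of length $s$, and we choose the entry time uniformly in it. Every leg is then admissible.

**Theorem 4.** *Fix a timed route produced by the rule. An independent random route, timed by the rule, is $\varepsilon$-close to it with probability at most $e^{C\sqrt\Lambda}/(WG)$. If $Q<2$, the fixed timed route may be arbitrary.*

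**Proof.** If $Q<2$, then $G<2^d\Gamma_0$, and Theorem 2(b) bounds the probability by $16V\varepsilon/\Omega=16V\Lambda^2/W$. So assume $Q\ge2$.

We first show that each ray $z_j$ of the random timed route has density at most $C\beta^{2k}/s$. Use the coordinates $x_1,\dots,x_k,\,y_j,\,v_0,\dots,v_k,\,t_j$. For fixed abscissae, the $k+2$ ordinates of the route depend linearly on $(y_j,v_0,\dots,v_k)$, with determinant of modulus at most 1. Hence the joint density in these coordinates is at most $C/s$.

Now fix $z_j$. Since $|t_j-t_0|\le V+1$, the batch is determined, and each $x_i$ lies in an interval of length at most $\beta$. Fix these abscissae too. The place and time of the turn at $x_{j+1}$ are now determined, so Theorem 3 confines $v_{j+1}$ to an interval of length $2V\beta$. Continue in this way to the last leg, and likewise back to the first. Integrating out $k$ abscissae and $k$ slopes proves the density bound.

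Suppose the two timed routes are $\varepsilon$-close at $x$. They then belong to the same batch. There are two cases.

*Both are on leg $j$ at $x$.* Theorem 3 confines the slope of the random ray to an interval of length $2V\beta$. For each such slope, (2) confines its $(y,t)$ to the $2\varepsilon$-neighbourhood of a segment of length $C\beta$. These rays have total volume at most $C\beta^2\varepsilon$.

*They are on different legs at $x$.* Then $x$ lies between their respective abscissae for some item. It is therefore within $\beta$ of an item abscissa of the fixed route. Cover the possible values of $x$ by a grid of $C\beta/\varepsilon$ points with spacing $\varepsilon$. At one of these points, one of the random rays passes through one of $C$ prescribed squares of side $\varepsilon$ in the $(Y,T)$-plane. By Theorem 3, the rays admissible for a given leg that pass through such a square have volume at most $2V\beta\varepsilon^2$. The total volume is again at most $C\beta^2\varepsilon$.

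The probability is therefore at most
$$\frac{C\beta^{2k+2}\varepsilon}{s}\le\frac{C\,4^{(k+1)d}\beta\varepsilon}{\Omega}\le\frac{e^{C\sqrt\Lambda}}{WG}.\qquad\square$$

### 3.4. Removing the last meetings

**Proof of Theorem 1(i).** Cut time into periods of length $\Omega/2$. To the customers arriving in one period, give independent provisional entry times in the first half of the next period, using the rule. Nobody waits more than $3\Omega/4$.

At most $fW+1$ customers arrive in a period. If $Q\ge2$, customers from different periods are never $\varepsilon$-close, because $\Omega\ge\Gamma_0$. If $Q<2$, a customer can be close to customers from at most $C$ periods, because $\Omega\ge1$.

Condition on one customer's timed route. By Theorem 4, the number of others who are $\varepsilon$-close to her is a sum of independent indicators with mean at most $\Gamma_1f/G+1$, where $\Gamma_1=e^{C\sqrt\Lambda}$. Apply the Chernoff bound and a union bound over the $N$ customers. With probability at least $1-1/R$, every customer is $\varepsilon$-close to at most $C(\Gamma_1f/G+\Lambda)$ others.

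If $f>G/\Gamma_1$, keep the provisional times. By Theorem 2(a), $X\le C\Lambda\Gamma_1Nf/G$.

If $f\le G/\Gamma_1$, each customer is close to at most $C\Lambda$ others. In order of arrival, give each a further delay in $[0,\varepsilon/2]$. Pairs that were not $\varepsilon$-close cannot meet after these delays. By Theorem 2, each earlier close customer rules out a set of delays of measure at most $C\delta$. Since $C\Lambda\delta<\varepsilon/2$, a delay that avoids all meetings exists. The total wait is less than $\Omega$, and $X=0$. □

## 4. Encounters that no timing can remove

### 4.1. Crossings

A route has $2k+2$ parameters: two wall ordinates and the coordinates of $k$ items. Fix a route in the interior of this parameter space with no two consecutive slopes equal, and a small box $\mathcal B$ around it. We choose $\mathcal B$ so that its slopes $v_j$ lie in intervals $U_j\subset[-V,V]$, with $U_{j-1}$ and $U_j$ at distance at least $c$. On $\mathcal B$, the lines $(\ell_0,\dots,\ell_k)$ form a smooth coordinate system with smooth inverse.

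Call a probability law $\nu$ on timed routes *$b$-regular* if:

- its routes lie in $\mathcal B$;
- $(\ell_0,\dots,\ell_k)$ has density at most $b$;
- its entry times lie in $[0,2\Omega]$.

The entry time may depend on the route in any way. Write the law of $z_j$ as $\mu_j(\ell,dt)\,d\ell$. Let $p(\nu)$ be the probability that two independent samples from $\nu$ are $\delta/10$-close.

Two non-parallel lines cross at abscissa $x(\ell,\ell')=-(y-y')/(v-v')$. Rays on these lines reach the crossing at times differing by $t-t'-a(\ell,\ell')$, where
$$a(\ell,\ell')=(y-y')\,\sigma(v,v'),\qquad \sigma(v,v')=\frac{\lambda(v)-\lambda(v')}{v-v'}=\int_0^1\dot\lambda(uv+(1-u)v')\,du.$$
Both partial derivatives of $\sigma$ are at least $c$.

Fix a smooth even probability density $\psi$ supported in $[-1/20,1/20]$. Put $\phi=\psi*\psi$ and $\phi_r(t)=r^{-1}\phi(t/r)$. For two independent samples from $\nu$, let $B_r(\nu)$ be the sum of the $k+1$ *aisle terms*
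$$\mathbb E\big[\mathbf 1\{x(\ell_j,\ell_j')\in J_j\}\;\phi_r(t_j-t_j'-a(\ell_j,\ell_j'))\big]$$
and the $k$ *department terms*
$$\mathbb E\big[\mathbf 1\{x_j'\le x(\ell_{j-1},\ell_j')\le x_j\}\;\phi_r(t_{j-1}-t_j'-a(\ell_{j-1},\ell_j'))\big].$$
Each term counts crossings of the actual routes, so
$$B_\delta(\nu)\le C\,p(\nu)/\delta. \tag{5}$$

We repeatedly use the following fact. If a random point has density $F$, and $F^*\ge0$ has integral at most 1, then at the random point
$$\Pr(F<\eta F^*)\le\eta. \tag{6}$$

### 4.2. Few crossings, few routes

**Theorem 5.** *Let $\nu$ be $b$-regular, let $0<\tau\le1$, and put $B=B_\tau(\nu)$. Perturb the entry time by $\tau$ times an independent variable with density $\psi$. Let $F_j$ be the density of the perturbed ray $z_j$. Then $B>0$, and with probability at least $3/4$ the perturbed timed route satisfies*
$$F_j(z_j)\ge\frac{c}{\Omega^2B}\quad\text{for all }j,\qquad\qquad \prod_{j=0}^kF_j(z_j)\le\frac{CbB^k}{\tau}. \tag{7}$$

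**Proof.** All probabilities refer to the perturbed law. Put $\eta=1/(16k+8)$. The difference of two independent perturbations has density $\phi_\tau$, so the terms of $B$ can be written as integrals over exactly intersecting rays.

*The aisles.* Write $F_j(v)$ for the value of $F_j$ on the ray of slope $v$ through $(x,Y,T)$. Changing variables to the point of intersection, with Jacobian $|v-v'|$, the aisle term becomes
$$\int_{J_j}\iint\Big(\iint F_j(v)F_j(v')\,|v-v'|\,dv\,dv'\Big)\,dY\,dT\,dx.$$
Keep only the part of $F_j$ where $F_j\le L$. Let $m$ be its mass, and let $\rho(x,Y,T)$ be its integral over $v$.

The slopes within $\rho/(4L)$ of a given $v$ carry at most $\rho/2$. The inner double integral is therefore at least $\rho^3/(8L)$. For each $x$, the function $\rho$ has integral $m$ and is supported on a set of area at most $C\Omega$. Hölder's inequality gives
$$B\ge\frac{cm^3}{L\Omega^2}.$$
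Taking $L$ large shows that $B>0$. Taking $L=c\eta^3/(\Omega^2B)$ gives $m\le\eta$. Thus the first inequality in (7) fails, for each $j$, with probability at most $\eta$.

*The turns.* Call $(\ell_{j-1},\ell_j,t_{j-1})$ the $j$th *turn*, and let $H_j$ be its density. A turn $(\ell,\ell',t)$ determines two intersecting rays $z=(\ell,t)$ and $z'=(\ell',t-a(\ell,\ell'))$, and their crossing abscissa $x$. Put
$$\alpha=\Pr(x_j\ge x\mid z_{j-1}=z),\qquad \alpha'=\Pr(x_j\le x\mid z_j=z').$$
The $j$th department term equals
$$\int\mathbf 1\{x\in I_j\}\,F_{j-1}(z)\,\alpha\,F_j(z')\,\alpha'\;d\ell\,d\ell'\,dt.$$
This integrand, divided by $B$, can therefore serve as $F^*$ in (6).

At the sampled turn we have $x=x_j$. There, each of the conditional tail probabilities $\alpha,\alpha'$ is below $\eta$ with probability at most $\eta$. Except with probability $3\eta$, it follows that
$$H_j\ge\eta^3\,F_{j-1}(z_{j-1})\,F_j(z_j)/B. \tag{8}$$

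*The whole route.* The density of $(\ell_0,\dots,\ell_k,t_0)$ is at most $Cb/\tau$. Compare it with the Markov chain density
$$F^*=H_1\prod_{j=2}^k\frac{H_j}{F_{j-1}(z_{j-1})},$$
with $0/0=0$. Integrating out $\ell_k,\ell_{k-1},\dots$ in turn shows that $F^*$ has integral at most 1. By (6), $F^*\le Cb/(\eta\tau)$ except with probability $\eta$.

On the other hand, the inequalities (8) give $F^*\ge(\eta^3/B)^k\prod_{j=0}^kF_j(z_j)$. This proves the second inequality in (7). The total failure probability is at most $(4k+2)\eta=1/4$. □

### 4.3. Changing the time scale

Applied with $\tau=\delta$, Theorem 5 will give the second term of (1). For the first term, we must show that fine adjustments of timing cannot undo crossings that are visible at a coarser time scale.

**Theorem 6.** *Let $\nu$ be $b$-regular for some $b$, and let $\delta\le\tau\le1$. Suppose that $\mu_j(\ell,I)\le h$ for all $j$, almost all $\ell$, and all intervals $I$ of length $\tau$. Then*
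$$|B_\tau(\nu)-B_\delta(\nu)|\le Ch\Lambda^4.$$

**Proof.** Write $e(u)=e^{2\pi iu}$.

*Frequency decomposition.* Use a smooth dyadic partition of unity in frequency to write
$$\phi_\delta-\phi_\tau=\sum_{\Xi=1,2,4,\dots}\kappa_\Xi.$$
Here $\hat\kappa_1$ is supported in $|\xi|\le2$, and the other $\hat\kappa_\Xi$ are supported in $\Xi/2\le|\xi|\le2\Xi$. Put
$$\theta=\min\{\tau\Xi,\,1,\,(\delta\Xi)^{-2}\},\qquad h_\Xi=h\max\{1,\,2/(\tau\Xi)\}.$$
Since $\hat\phi$ is a Schwartz function, the first three of the functions $\Xi^i\hat\kappa_\Xi^{(i)}$, for $i=0,1,2$, are bounded by $C\theta$. Hence $|\kappa_\Xi(t)|\le C\theta\,\Xi\,(1+\Xi|t|)^{-2}$.

Every interval of length $1/\Xi$ has $\mu_j(\ell,\cdot)$-mass at most $h_\Xi$. Consequently
$$\sup_u\int|\kappa_\Xi(u-t)|\,\mu_j(\ell,dt)\le C\theta\,\Xi\,h_\Xi. \tag{9}$$

We claim that each aisle or department term, with $\kappa_\Xi$ in place of $\phi_r$, has modulus at most
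$$C\theta h_\Xi\log^3(2\Xi). \tag{10}$$
Since $\theta h_\Xi\le Ch\min\{1,(\delta\Xi)^{-2}\}$, summing (10) over $\Xi$ will prove the theorem. For $\Xi=1$, the claim follows from (9), because the lines range over a bounded set. Assume $\Xi\ge2$.

*An operator bound.* Let $J\subset[0,1]$ be an interval. Consider the operator with kernel
$$\mathbf 1\{x(\ell,\ell')\in J\}\;e\big(\zeta\,x(\ell,\ell')-\xi\,a(\ell,\ell')\big)$$
between $L^2(\mathbb R\times U_j)$ and $L^2(\mathbb R\times U_i)$. Assume that $|\xi|\ge1$, and that either $\zeta=0$, or $i=j-1$ and $|\zeta|\le c_0|\xi|$ for a small constant $c_0$.

The kernel depends on $y,y'$ only through $y-y'=-x(v-v')$. Its Fourier transform in this variable, at frequency $u$, is
$$|v-v'|\int_Je\big(x\,[\zeta+(v-v')(\xi\sigma+u)]\big)\,dx.$$
This has modulus at most
$$C\Big(1+\Big|u+\xi\sigma(v,v')+\frac{\zeta}{v-v'}\Big|\Big)^{-1}.$$
Under our assumptions, $\xi\sigma+\zeta/(v-v')$ is monotone in each variable, with derivative at least $c|\xi|$ in modulus. Here we use the separation of $U_{j-1}$ and $U_j$ when $\zeta\ne0$.

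The integral of this bound in either $v$ or $v'$ is thus at most $C\log(2|\xi|)/|\xi|$, uniformly in $u$. By Schur's test and Plancherel's theorem, the operator has norm at most $C\log(2|\xi|)/|\xi|$.

*Weighted crossings.* Let $\omega$ be a function of the timed route with $|\omega|\le1$. Let $g_\xi(\ell)\,d\ell$ be the image of the complex measure $\omega\,e(\xi t_j)\,d\nu$ under $\ell_j$. Then
$$\int_{|\xi|\le2\Xi}\|g_\xi\|_2^2\,d\xi\le C\,\Xi\,h_\Xi. \tag{11}$$
To see this, take the image of $\omega\,d\nu$ under $z_j$, and convolve it in $t$ with the uniform density on an interval of length $1/(4\Xi)$. The result has $L^1$ norm at most 1 and supremum at most $4\Xi h_\Xi$. The Fourier transform of that uniform density has modulus at least $2/\pi$ for $|\xi|\le2\Xi$. Plancherel's theorem gives (11).

Now expand $\kappa_\Xi$ as a Fourier integral. Apply the operator bound at each $\xi$, followed by Cauchy–Schwarz and (11). For weights $\omega,\omega'$ of modulus at most 1 on the two customers, we obtain
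$$\Big|\mathbb E\big[\omega\,\omega'\,\mathbf 1\{x\in J\}\,e(\zeta x)\,\kappa_\Xi(t_i-t_j'-a)\big]\Big|\le C\theta h_\Xi\log(2\Xi), \tag{12}$$
where $x=x(\ell_i,\ell_j')$ and $a=a(\ell_i,\ell'_j)$. This holds if $\zeta=0$, or if $i=j-1$ and $|\zeta|\le c_0\Xi/2$. Taking $\zeta=0$ proves (10) for the aisle terms.

*The ends of the legs.* The indicator in a department term is $\mathbf 1\{x\in I_j\}\,\chi(x)\,\chi'(x)$, where $\chi=\mathbf 1_{[0,x_j]}$ and $\chi'=\mathbf 1_{[x_j',1]}$. Fix a Schwartz probability density with compactly supported Fourier transform, and rescale it to have frequencies at most $c_0\Xi/4$. Convolving $\chi,\chi'$ with it gives functions $\tilde\chi,\tilde\chi'$ with values in $[0,1]$ and
$$\|\chi-\tilde\chi\|_1+\|\chi'-\tilde\chi'\|_1\le C/\Xi.$$

Replacing $\chi$ by $\tilde\chi$ changes the term by at most $C\theta h_\Xi$. Indeed, fix the first customer, and integrate out the second customer's time by (9). Then integrate over her line, using $dy'=|v-v'|\,dx$, which contributes $C/\Xi$. The same argument applies to $\chi'$, with the customers exchanged.

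Finally, Fourier inversion gives
$$\tilde\chi(x)=\int_{|\zeta|\le c_0\Xi/4}\omega_\zeta\,e(\zeta x)\,\frac{C\,d\zeta}{1+|\zeta|},$$
where $|\omega_\zeta|\le1$ and $\omega_\zeta$ depends only on the first customer. There is a corresponding formula for $\tilde\chi'$. Applying (12) inside the two integrals costs a factor $C\log^2(2\Xi)$, and proves (10). □

### 4.4. The least meeting probability

**Theorem 7.** *For every constant $b$ there is a constant $C$ such that, for large $R$, every $b$-regular law satisfies*
$$p(\nu)\ge p_0:=\frac1{WG\Lambda^C}.$$

**Proof.** Put $h=p(\nu)/\delta$. We must show that $\Omega h\ge\Lambda^{-C}/G$.

Apply Theorem 5 with $\tau=\delta$. Together, the inequalities (7) give $(c/(\Omega^2B))^{k+1}\le CB^k/\delta$. By (5),
$$\Omega h\ge c\,(\delta/\Omega)^{1/(2k+1)}=c\,W^{-1/(2k+1)}. \tag{13}$$
It remains to prove
$$\Omega h\ge\Lambda^{-C}\,\Omega^{-1/(2k-1)}. \tag{14}$$
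We may assume that $\Omega h$ is less than a small constant.

For a timed route, define
$$M(r)=\max_j\mu_j\big(\ell_j,[t_j-r,\,t_j+r]\big).$$
Consider the scales $r=\delta,2\delta,4\delta,\dots$ that are at most 1. The largest of them exceeds $1/2$.

At this largest scale, $\Pr(M(r)\le h)\le C\Omega h\le1/2$. Indeed, on each line $\ell_0$, the timed routes with $M(r)\le h$ contribute mass at most $h$ to each time interval of length $1/2$. There are at most $C\Omega$ such intervals, and the set of lines is bounded.

Thus, with probability at least $1/2$, there is a first scale at which $M(r)>h$. Some scale $\tau$ is this first scale with probability at least $c/\Lambda$. Let $\nu^*$ be $\nu$ conditioned on that event. It is $C\Lambda$-regular, and (5) gives $B_\delta(\nu^*)\le C\Lambda^2h$.

If $\tau>\delta$, then $M(\tau/2)\le h$ almost surely under $\nu^*$. Any time interval of length $\tau/2$ containing a value of $t_j$ from such a route has $\mu_j(\ell_j,\cdot)$-mass at most $h$. Hence $\nu^*$ satisfies the hypothesis of Theorem 6, with $C\Lambda h$ in place of $h$. Whether or not $\tau>\delta$, we conclude that
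$$B:=B_\tau(\nu^*)\le C\Lambda^5h. \tag{15}$$

Apply Theorem 5 to $\nu^*$ at scale $\tau$. Also apply (6) to each of its perturbed rays, using the probability density
$$F_j^*(\ell,t)=\frac{\mu_j(\ell,[t-2\tau,\,t+2\tau])}{4\tau}$$
built from the original law. With probability at least $3/4$, we have $F_j(z_j)\ge cF_j^*(z_j)$ for all $j$. The perturbation is smaller than $\tau$, and $M(\tau)>h$ before the perturbation. On this event, therefore,
$$\max_jF_j(z_j)\ge ch/\tau.$$

Some sample satisfies both this inequality and (7). Bound the largest factor of the product in (7) by this inequality, and the other $k$ factors by the first part of (7). We get
$$\frac{ch}{\tau}\Big(\frac c{\Omega^2B}\Big)^k\le\frac{C\Lambda B^k}{\tau}.$$
The scale $\tau$ cancels. By (15), $h\le\Lambda^C(\Omega h)^{2k}$, which is (14). Together, (13) and (14) prove the theorem. □

## 5. A manager who knows every list

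Theorem 7 concerns two independently timed customers. A manager who sees all the routes can correlate their entry times. We now show that this gains at most a power of $\Lambda$.

Take $p_0$ from Theorem 7, with $b$ large enough to cover every route law whose density is at most four times the uniform density on $\mathcal B$. Put $n_0=\lceil\Lambda^3/p_0\rceil$.

**Theorem 8.** *Choose $n_0$ routes independently and uniformly from $\mathcal B$. The probability that at least half of them can be given entry times in $[0,2\Omega]$ without a meeting is at most $e^{-cn_0}$.*

**Proof.** Divide $\mathcal B$ into equal boxes and $[0,2\Omega]$ into equal intervals, all of diameter at most $c\delta$. Call their products *cells*. There are at most $R^C$ cells.

Call two cells *adjacent* if they contain a $\delta/10$-close pair of timed routes. In particular, each cell is adjacent to itself. The functions $Y$ and $T$ are Lipschitz in the route parameters and the entry time, in the supremum norm. For small $c$, Theorem 2(a) therefore shows that any two customers in adjacent cells meet. Customers who do not meet occupy distinct, pairwise non-adjacent cells. Let $S$ be the set of these cells.

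We run the following procedure. Initially all cells are available. Let $m(u)$ be the number of available cells over the route box $u$.

While at least a quarter of the boxes have $m(u)>0$, define a law $\nu$ by choosing uniformly such a box, then an available cell over it, and then a point in that cell. By Theorem 7, the neighbours of some available cell have $\nu$-measure at least $p_0$. Select the first such cell in a fixed order.

- If the selected cell is not in $S$, delete it.
- If it is in $S$, record it and delete all its neighbours, including itself.

Consider the average over all boxes $u$ of $\sum_{i=1}^{m(u)}1/i$. It starts at most $C\Lambda$ and never increases. Deleting a fraction $q$ of the available cells over a box lowers that box's sum by at least $q$. Each recorded cell thus lowers the average by at least $p_0/4$. At most $C\Lambda/p_0$ cells are recorded.

The set of recorded cells determines the whole run, so there are at most $\exp(C\Lambda^2/p_0)$ possible outcomes. In each outcome, the cells still available lie over less than a quarter of $\mathcal B$. They include every unrecorded cell of $S$.

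If half of the customers can be scheduled, then at least $n_0/2-C\Lambda/p_0\ge n_0/3$ of the routes lie in one of these subsets of $\mathcal B$. For a given subset, Hoeffding's inequality bounds the probability of this by $e^{-n_0/72}$. A union bound over the outcomes finishes the proof. □

**Proof of Theorem 1(ii).** Form blocks of $n=\lfloor fW\rfloor$ consecutive customers. There are at least $N/(2n)$ complete blocks. In every schedule, the entry times of a block lie in a fixed interval of scaled length $2\Omega$.

Except with probability $e^{-cn}$, a given block contains $m\ge cn$ customers with routes in $\mathcal B$. Condition on which customers these are. Their routes are then independent and uniform in $\mathcal B$. If the constant in the hypothesis on $f$ is large enough, $m\ge n_0$.

Suppose these $m$ customers have a schedule with at most $m^2/(8n_0)$ meetings. A uniformly chosen subset of $n_0$ of them then contains at most $n_0/8$ meetings on average. With probability at least $1/2$, it contains at most $n_0/4$. Deleting one customer from each meeting leaves at least half of the subset with no meeting.

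The chosen subset is itself an independent uniform sample from $\mathcal B$. By Theorem 8, the supposed schedule exists with probability at most $2e^{-cn_0}$.

There are at most $R^K$ blocks, and $n\ge n_0\ge R$. With probability at least $1-1/R$, every complete block therefore has at least $cn^2/n_0$ meetings in every schedule. Summing over the blocks gives
$$X\ge\frac{cNn}{n_0}\ge\frac{Nf}{G\Lambda^C}.\qquad\square$$

This proof uses the route distribution in only one way: on an event of fixed positive probability, the route is uniform in $\mathcal B$. Part (ii) consequently also holds when the $k$ items are independent and uniform over the whole floor, and each customer always walks to her nearest remaining item, as in the simulations of [1]. For this, centre $\mathcal B$ on a nearly horizontal zigzag. The nearest-item order on such a box runs from left to right. We do not claim part (i) for that distribution.

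## 6. Conclusions

In the one-way store, entry timing alone can reduce the encounter coefficient, but only if customers wait much longer than they shop. Up to factors $R^{o(1)}$, a reduction by $G\le\sqrt R$ costs a wait of $G^{2k-1}$ visit lengths. For $\sqrt R\le G\le R$, the slots have shrunk to the social distance, and the wait is $G^{2k+1}$ time units. Knowing all the lists in advance does not improve either exponent.

Thus the quadratic encounter law of [1] withstands any timing policy with waits comparable to a visit, up to logarithmic factors. Long shopping lists make it very expensive to escape.

These statements are asymptotic for fixed $k$, and they do not give numerical predictions for the 30-metre store simulated in [1]. That store also has a single entrance, pauses at the shelves, and items confined to its walls and display edges. We have not determined the exponents for items confined to curves. Within our model, what remains open is the gap between the factors $\log^C R$ and $\exp(C\sqrt{\log R})$ in Theorem 1.
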